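# How Much Can Agreement Help? The First-Order Risk of the Cooperative Lasso in a Sparse Latent Factor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the agreement penalty of cooperative learning (Ding, Li, Narasimhan and Tibshirani) can improve the lasso in their sparse Gaussian factor model with equal loadings. There are $n$ samples and two views of $p$ features, and $k$ pairs of features have correlation $c$ across the views. We take $1\ll k\ll n\ll p$ with polynomial gaps, effects of equal size, and a signal-to-noise ratio of constant order. The smallest excess risk over all agreement weights and all common lasso penalties, even when chosen by an oracle, is asymptotic to
$$\frac{4\sigma^2k}{(1+c)\,n}\,\log\frac pm,\qquad m=\operatorname{median}\Big\{k,\ \frac{k^2}{n(1-c)^2},\ n\Big\},$$
where $\sigma^2$ is the Bayes error. Early fusion has $m=k$. Agreement can therefore turn $\log(p/k)$ into $\log(p/n)$, an arbitrarily large relative gain, and it can go no further. At a fixed correlation below one it gains nothing to first order. A second lower bound covers any differentiable loss of the fitted values and any symmetric convex penalty uniquely minimized at zero. With two views, such fits need about $k\log(p/n)$ samples or more for consistency, whereas screening across views needs only $n\gg k+\log p$ when $c$ is bounded away from zero.

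## 1 Introduction

Multiomics studies record several sets of features, or views, on the same subjects. Cooperative learning (Ding et al., 2022) predicts an outcome by a sum of one fit per view, and penalizes disagreement between the fits with a weight $\rho$. The value $\rho=0$ gives early fusion and $\rho=1$ gives a simple late fusion. The main implementation adds an $\ell_1$ penalty, and we call it the *cooperative lasso*. (It is unrelated to the estimator of Chiquet et al. (2012) with the same name.)

As an example, suppose that $k$ biological processes drive an outcome. Each is measured by one transcript and one protein, among many irrelevant ones. The relevant features agree across the two assays and the irrelevant ones do not. How much of the cost of searching through $p$ features can the agreement penalty recover? How correlated must the views be, and how large should $\rho$ be?

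Ding et al. study this setting by simulation. Their theory concerns one feature per view and no $\ell_1$ penalty, and shows that the risk decreases near $\rho=0$ with high probability. It leaves open the size of the best gain in high dimensions.

We answer these questions to first order, for views with equal loadings, effects of equal size and polynomially related dimensions. A weight $\rho$ is worth as much as dividing the number of features by $(1+\rho)^2$. This benefit stops at an explicit value $\rho^\star$, and our main result is that no choice of $\rho$ and of a common lasso penalty gets past it.

Section 2 gives the model and the matching bounds, and relates them to earlier work. Section 3 gives a lower bound on the sample size that also covers other losses, other penalties and modular fitting. Section 4 is a discussion, and the proofs are in the appendix.

## 2 The risk of the cooperative lasso

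### 2.1 The sparse latent factor model

For views $X,Z\in\mathbb R^{n\times p}$, a response $y\in\mathbb R^n$, $\rho\ge0$ and $\lambda>0$, the cooperative lasso $\hat\theta_{\rho,\lambda}$ is any minimizer of
$$\frac1{2n}\|y-X\theta_x-Z\theta_z\|^2+\frac\rho{2n}\|X\theta_x-Z\theta_z\|^2+\lambda(\|\theta_x\|_1+\|\theta_z\|_1).\tag{1}$$

Call $K=\{1,\dots,k\}$ the true features and $N=\{k+1,\dots,p\}$ the noise features. The rows of $(X,Z)$ are i.i.d. centered Gaussian vectors with unit variances. For $i\in K$, the $i$th features of the two views have correlation $c\in[0,1]$. All other correlations are zero. Put
$$\delta=\frac{1-c}2,\qquad S=\frac{X_K+Z_K}2,\qquad D=\frac{X_K-Z_K}2 .$$
Then $S$ and $D$ are independent, with entries of variance $1-\delta$ and $\delta$. The response is
$$y=Sa^\star+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n)\ \text{ independent of }(X,Z).\tag{2}$$

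The model in Section 4.1 of Ding et al., with equal loadings $t_x=t_z$, takes this form once the features are scaled to unit population variance. The vector $a^\star$ is proportional to their factor coefficients, and $\sigma^2$ is the conditional variance of the response given both views. We call $a^\star$ *flat* if its entries have equal, nonzero absolute values.

Given $\theta=(\theta_x,\theta_z)$, write
$$a=\theta_{x,K}+\theta_{z,K},\qquad \Delta=a-a^\star,\qquad b=\theta_{x,K}-\theta_{z,K},\qquad \nu=(\theta_{x,N},\theta_{z,N}).$$
The mean squared error on a new sample is $\sigma^2+R(\theta)$, where the excess risk is
$$R(\theta)=(1-\delta)\|\Delta\|^2+\delta\|b\|^2+\|\nu\|^2.$$

Throughout this section $n\to\infty$ and, for fixed constants $\alpha>0$ and $A\geq1$,
$$n^\alpha\le k\le n^{1-\alpha},\qquad n^{1+\alpha}\le p\le n^{1/\alpha},\qquad \|a^\star\|\le A\sigma.\tag{3}$$
The correlation may depend on $n$ in any way.

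### 2.2 Matching upper and lower bounds

With the convention $1/0=\infty$, define
$$\Psi(\rho)=\frac{2\sigma^2k}{(1-\delta)\,n}\log\frac p{k(1+\rho)^2},\qquad \rho^\star=\min\Big\{\sqrt{\frac nk},\ \frac1\delta\sqrt{\frac kn}\Big\}.$$

**Proposition 1 (upper bound).** *Assume (3). Let $\rho\in[0,\rho^\star/\log n]$ be deterministic, and let*
$$\lambda=\Big(1+\frac1{\sqrt{\log n}}\Big)\,\sigma\sqrt{\frac2n\log\frac p{k(1+\rho)^2}}.$$
*With probability tending to one, $R(\hat\theta_{\rho,\lambda})\le(1+o(1))\Psi(\rho)$.*

**Proposition 2 (lower bound).** *Assume (3), and let $a^\star$ be flat with $\|a^\star\|\ge\sigma/A$. With probability tending to one, simultaneously for all $\rho\ge0$, all $\lambda>0$ and all minimizers of (1),*
$$R(\hat\theta_{\rho,\lambda})\ge(1-o(1))\,\Psi\big(\min\{\rho,\rho^\star\}\big).$$

Because it is simultaneous, Proposition 2 covers cross-validation, and also an oracle that sees both the data and $a^\star$. The function $\Psi$ is decreasing, and $\Psi(\rho^\star/\log n)\sim\Psi(\rho^\star)$ under (3). The two bounds therefore give the following.

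**Proposition 3 (optimal risk).** *Under the assumptions of Proposition 2,*
$$\inf_{\rho\ge0,\ \lambda>0}R(\hat\theta_{\rho,\lambda})=(1+o_p(1))\,\frac{2\sigma^2k}{(1-\delta)\,n}\times\begin{cases}\log(p/k),&\delta\ge\sqrt{k/n},\\ \log(pn\delta^2/k^2),&k/n\le\delta\le\sqrt{k/n},\\ \log(p/n),&\delta\le k/n.\end{cases}$$
*The tuning of Proposition 1 with $\rho=\rho^\star/\log n$ attains this value.*

**Remark A.** The formula has an informal explanation. A noise feature has no partner in the other view, so agreement divides its coefficient by $1+\rho$. The fit can then admit $(1+\rho)^2$ times as many noise features at the same cost, which allows a smaller $\lambda$ and less bias. This fits the denser solutions that Ding et al. observe as $\rho$ grows.

Two effects end the gain. First, agreement shrinks the true coefficients by a fraction of order $\rho\delta$. Second, once about $n$ noise features are active in each view, they can agree with one another on the training sample. These give the two terms in $\rho^\star$.

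### 2.3 Comparison with early and late fusion

Under the assumptions of Proposition 2, optimally tuned early fusion has risk $(1+o_p(1))\Psi(0)$. Three conclusions follow.

- **The weight must be large.** No $\rho\le n^{o(1)}$ improves on early fusion to first order. This includes the whole interval $[0,1]$ between early and late fusion.
- **The views must be highly correlated.** If $c<1$ is fixed, no weight improves on early fusion to first order.
- **The largest gain is the factor $\log(p/k)/\log(p/n)$.** For $k=n^{1/2}$ and $p=n^{1.1}$, agreement divides the excess risk by six when $\delta\le n^{-1/2}$, and gains nothing when $\delta\ge n^{-1/4}$. The factor grows without bound as the exponent of $p$ approaches one.

**Remark B.** The regime $\delta\le k/n$ is close to the original experiments. Loadings of 6 on unit-variance factors give $\delta=1/74$, which is below $k/n$ for $n=200$ and $k\ge3$. Our statements are asymptotic, however, and lower-order terms can matter at that sample size.

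### 2.4 Relation to existing results

Agreement penalties appear earlier as *co-regularization* (Sindhwani et al., 2005). Kakade and Foster (2007) and Sridharan and Kakade (2008) show that agreement measured on unlabeled data reduces the complexity of a supervised problem. In (1) agreement is measured only on the labeled sample, which is the source of the limit $\log(p/n)$.

The closest analysis of a sparse multiview objective that we know is by Zhang and Gaynanova (2022). For a classification method with an agreement term, they bound the squared estimation error by a multiple of $k\log p/n$. A bound of that form does not distinguish agreement from early fusion. We know of no earlier sharp constant, or lower bound over all tunings, for (1).

For one isotropic Gaussian view, the sparse minimax risk is asymptotic to $2\sigma^2k\log(p/k)/n$ (Su and Candès, 2016; Guo et al., 2024). Proposition 1 can go below this value because the second view carries information about the support. Its proof uses a threshold below the universal one, as in Sun and Zhang (2013) and Bellec et al. (2018).

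Bellec (2018) proves sharp lower bounds for the ordinary lasso, and also treats data-driven tuning; see also van de Geer (2018). We borrow his two-part scheme: a small $\lambda$ admits too much noise, and a large $\lambda$ causes too much bias. Both parts need new arguments when $\rho$ is large, because a solution with small risk may have of order $n$ active noise features. We use the inradius of a Gaussian polytope, which goes back to Gluskin (1989), and a net argument in the style of Milman (1971). We add a bound on the second singular value of the active columns, and a comparison with fits that never see the signal.

The sample size $2k\log(p/k)$ is classical for $\ell_1$ methods (Donoho and Tanner, 2009; see also Wainwright, 2009). Celentano and Montanari (2022) prove barriers for symmetric convex penalties when $n$ and $p$ are proportional. Section 3 gives a related barrier that is uniform over the response, so that it survives any help from other views.

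## 3 More than two views, other losses and other penalties

Ding et al. also allow many views, a separate penalty for each, the elastic net, and generalized linear and Cox losses. Their modular algorithm repeatedly fits one view to a response adjusted by the others. These variants share one property.

Call $P:\mathbb R^p\to\mathbb R$ a *symmetric penalty* if it is convex, invariant under permutations and sign changes, and minimized only at zero. Call $\theta$ *reachable from $X$* if
$$X^Tq\in\partial P(\theta)\quad\text{for some } q\in\mathbb R^n\text{ and some symmetric penalty }P.$$
Any minimizer of $P(\theta)$ plus a differentiable function of $X\theta$ is reachable. That function may depend arbitrarily on the response and on other views, including views fit by neural networks. Multiples of reachable vectors are reachable, so late fusion with fitted weights is covered as well. In this section we drop assumption (3).

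**Proposition 4.** *In model (2), suppose that $k=o(n)$ and $p/n\to\infty$. With probability tending to one, the following hold.*

*(a) For every $\theta$ reachable from $X$, all but at most $(1+o(1))\,n/\{2\log(p/n)\}$ true features $i$ satisfy $|\theta_i|\le|\theta_j|$ for more than $n$ noise features $j$. For an $\ell_1$ penalty, these true features have $\theta_i=0$.*

*(b) If $a^\star$ is flat, then for all $\theta_x$ reachable from $X$ and $\theta_z$ reachable from $Z$,*
$$\frac{R(\theta)}{R(0)}\ge1-\frac n{k\log(p/n)}-o(1).$$
*For $\ell_1$ penalties, the same bound holds for every linear refit on the selected features.*

Part (a) concerns one view at a time, so it holds however many other views there are. Its constant is sharp. Indeed, basis pursuit recovers a fixed $s$-sparse vector with probability tending to one when $n\ge(1+\eta)(2s\log(p/s)+2s)$ for a fixed $\eta>0$ (Chandrasekaran et al., 2012), and every basis pursuit solution is reachable.

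The data themselves impose no such limit, as an elementary procedure shows.

**Proposition 5.** *In model (2), suppose that $c\ge c_0$ for a fixed $c_0>0$, that $k\to\infty$, and that $k+\log p=o(n)$. Keep the pairs $(i,j)$ with $X_i^TZ_j/n\ge c_0/2$, and regress $y$ on their averages $(X_i+Z_j)/2$. The excess risk is $(1+o_p(1))\sigma^2k/n$.*

Suppose that $a^\star$ is flat, $c\geq c_0$ and $k+\log p\ll n\ll k\log(p/n)$. Then screening is consistent, while no pair of reachable fits does asymptotically better than predicting zero.

## 4 Discussion

In the symmetric sparse factor model, agreement can reduce the lasso's cost of feature selection from $\log(p/k)$ to $\log(p/n)$, and no further. Screening shows that correlated views contain enough information to remove this cost entirely. The agreement penalty uses only part of that information, because it compares two vectors of $n$ fitted values. The penalty on paired features that Ding et al. propose as an extension compares individual features, and falls outside both of our lower bounds.

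Propositions 1–3 assume equal loadings, independent features within each view, a common $\lambda$, and no refitting. We have not determined the sharp constant for separate penalties $\lambda_x,\lambda_z$, for the elastic net, or for $p\le n^{1+o(1)}$.

## Appendix A. Risk analysis under the factor model

### A.1 Notation and optimality conditions

By scaling we take $\sigma=1$. In both appendices we divide $X,Z,y,\varepsilon$ by $\sqrt n$. Then $S=\sqrt{1-\delta}\,G_1$ and $D=\sqrt\delta\,G_2$, where $\varepsilon$ and $G=(G_1,G_2,X_N,Z_N)$ have independent $\mathcal N(0,1/n)$ entries. Put
$$L=\log n,\qquad \omega=\sqrt{kL/n},\qquad t_j=\sqrt{2\log(p/j)/n},\qquad \zeta=(nL)^{-1/2}.$$
Under (3), $t_j\asymp\sqrt{L/n}$ for $k\le j\le4n$, and $L^C\omega\to0$ for every $C$. Matrix norms are operator norms unless marked. In this appendix, constants and $o(\cdot)$ terms depend only on $\alpha$ and $A$. In particular, they are uniform in $\rho$ and $\lambda$.

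For a minimizer $\theta$ of (1), let $f=X_N\theta_{x,N}$ and $g=Z_N\theta_{z,N}$. The residual and the weighted disagreement are
$$r=\varepsilon-S\Delta-Db-f-g,\qquad w=\rho\,(Da+Sb+f-g).\tag{4}$$
The optimality conditions are
$$X^T(r-w)=\lambda u_x,\qquad Z^T(r+w)=\lambda u_z,\tag{5}$$
with $u_x\in\partial\|\theta_x\|_1$ and $u_z\in\partial\|\theta_z\|_1$. Adding and subtracting them on $K$ gives
$$S^Tr-D^Tw=\tfrac\lambda2(u_x+u_z)_K,\tag{6}$$
$$D^Tr-S^Tw=\tfrac\lambda2(u_x-u_z)_K.\tag{7}$$

Let $J_x$ and $J_z$ be the sets of active noise features. Almost surely, no $n+1$ distinct columns of $X_N$, with any choice of signs, lie on an affine hyperplane. The same holds for $Z_N$. Hence (5) gives $|J_x|,|J_z|\le n$.

### A.2 Two lemmas on Gaussian matrices

**Lemma 1.** *Under (3), the following hold with probability tending to one, and likewise with $Z$ in place of $X$.*

*(i) The Gram matrix of $(\varepsilon,G_1,G_2)$ is within $C\sqrt{k/n}$ of the identity.*

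*(ii) For all $v=(v_0,\nu)$ with $v_0\in\mathbb R^{2k}$,*
$$\big|\|Gv\|-\|v\|\big|\lesssim\sqrt{k/n}\,\|v\|+\sqrt{L/n}\,\|\nu\|_1.$$

*(iii) For all $J\subset N$, $\|X_J\|\lesssim1+\sqrt{|J|L/n}$ and $\|S^TX_J\|\lesssim\sqrt{(k+|J|L)/n}$.*

*(iv) $\|X_N^TDa^\star\|_\infty\lesssim\sqrt{\delta L/n}$.*

*(v) For every integer $j\in[k,n]$ there is $\tau_j=(1+o(1))t_j$ such that more than $j$ noise features have $|X_i^T\varepsilon|\ge\tau_j$, and at most $Cj$ have $|X_i^T\varepsilon|\ge\tau_j-2\zeta$.*

*Proof.* Part (i) is the standard bound on Gaussian singular values.

For (ii) we use the matrix deviation inequality (Liaw et al., 2017). For a bounded set $V$ and a standard Gaussian vector $\xi$, with probability at least $1-2e^{-x^2}$,
$$\sup_{v\in V}\big|\|Gv\|-\|v\|\big|\lesssim n^{-1/2}\Big(\mathrm E\sup_{v\in V}|\langle\xi,v\rangle|+x\sup_{v\in V}\|v\|\Big).$$
Take $V=\{v:\sqrt k\|v\|+\sqrt L\|\nu\|_1\le1\}$ and $x=\sqrt k$. The bracket is bounded, and homogeneity gives (ii).

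The first bound in (iii) follows from (ii). For the second, condition on $S$. Then $\|S^TX_J\|\le\|S\|(\sqrt k+\sqrt{|J|}+x)/\sqrt n$ except with probability $e^{-x^2/2}$. Take $x^2=4|J|\log p$ and sum over nonempty $J$. Part (iv) is a Gaussian maximum bound, conditional on $D$.

For (v), condition on $\varepsilon$ and choose $\tau_j$ so that the expected number of exceedances is $2j$. Gaussian tail estimates give $\tau_j=(1+o(1))t_j$. In standard units, $\tau_j$ is of order $\sqrt L$ and $\zeta$ is of order $1/\sqrt L$. Lowering the threshold by $2\zeta$ therefore multiplies the expected count by a bounded factor. Chernoff's inequality and a union bound over $j$ finish the proof. ∎

The second lemma holds for every direction, so we may apply it to residuals that depend on the data.

**Lemma 2.** *Under (3), with probability tending to one, the following holds for every unit vector $q\in\mathbb R^n$, and likewise for $Z$. If $J\subset N$ indexes $n$ largest values of $|X_i^Tq|$, with ties broken arbitrarily, then*
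$$\|X_N^Tq\|_\infty\ge(1-o(1))t_n,\qquad \|(I-qq^T)X_J\|\le L^{1/3}.$$

*Proof.* Let $T=\sqrt n\,t_n$. For a matrix $W$ with one or two orthonormal columns, put
$$\Phi(W)=\max_{J\subset N,\ |J|=n}\|X_J^TW\|_F.$$
For fixed $W$, $\Phi(W)^2$ is the average of the $n$ largest among $p-k$ independent $\chi^2$ variables with one or two degrees of freedom.

This average is at most $T^2+n^{-1}\sum_i(\chi_i^2-T^2)_+$, and the last term has mean at most 2. In the other direction, the number of variables above $T^2-2\log L$ is binomial with mean $\gtrsim n\sqrt L$. Hence the median of $\Phi(W)$ is $T+o(1)$.

The function $\Phi(W)$ is 1-Lipschitz in $X_N$ for the Frobenius norm. It therefore deviates from its median by more than $x$ with probability at most $2e^{-nx^2/2}$. By Lemma 1(iii), it is $C\sqrt L$-Lipschitz in $W$. A union bound over a $(1/L)$-net of at most $(CL)^{2n}$ matrices gives
$$\sup_W|\Phi(W)-T|\lesssim\sqrt{\log L}.$$

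The first claim now follows from $\Phi(q)\le\sqrt n\|X_N^Tq\|_\infty$. For the second, note that $\|X_J^Tq\|=\Phi(q)$. So for every unit vector $q'\perp q$,
$$\|X_J^Tq'\|^2\le\Phi\big((q,q')\big)^2-\Phi(q)^2\lesssim\sqrt{L\log L}=o(L^{2/3}).\qquad∎$$

### A.3 Proof of Proposition 1

Put $j=k(1+\rho)^2$ and $\eta=L^{-1/2}$, so that $\lambda=(1+\eta)t_j$. The assumption on $\rho$ gives
$$\rho\sqrt{k/n}\le1/L,\qquad \rho\delta\le\sqrt{k/n}/L,\qquad \rho\sqrt\delta\le1/L.\tag{8}$$

**Step 1: a basic inequality.** Let $F_+=S\Delta+Db+f+g$ and $F_-=D\Delta+Sb+f-g$, and put
$$Q=R+\rho\big(\delta\|\Delta\|^2+(1-\delta)\|b\|^2+\|\nu\|^2\big).$$
Let $\theta^\star$ equal $a^\star/2$ on $K$ in each view and zero elsewhere. Pair (5) with $\theta-\theta^\star$ and use $\|\theta\|_1\ge\|a\|_1+\|\nu\|_1$. This gives
$$\|F_+\|^2+\rho\|F_-\|^2+\lambda\|\nu\|_1\le\lambda\sqrt k\|\Delta\|+\langle\varepsilon,F_+\rangle-\rho\langle Da^\star,F_-\rangle.$$

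By Lemma 1(i) and (8), the parts of the two inner products that involve $\Delta$ and $b$ total $O(\sqrt{kQ/n})$. What remains is $\langle\xi,\nu\rangle$, where
$$\xi=\big(X_N^T(\varepsilon-\rho Da^\star),\ Z_N^T(\varepsilon+\rho Da^\star)\big).$$
With probability tending to one, $\|\varepsilon\pm\rho Da^\star\|\le1+\eta/2$. Given such $(\varepsilon,D)$, the entries of $\xi$ are independent centered Gaussians with standard deviation at most $(1+\eta/2)/\sqrt n$.

For $\lambda_0=(1+\eta/2)t_j$, it follows that $\sum_i(|\xi_i|-\lambda_0)_+^2$ has conditional mean $O(j/n)$. By Gaussian concentration of its square root, the sum is $O(j/n)$ with probability tending to one. Thus
$$\langle\xi,\nu\rangle\le\lambda_0\|\nu\|_1+C\sqrt{j/n}\,\|\nu\|.$$
Since $(1+\rho)\|\nu\|^2\le Q$, we obtain
$$\|F_+\|^2+\rho\|F_-\|^2+\frac{\eta t_j}2\|\nu\|_1\le B\sqrt Q,\qquad B=\frac{\lambda\sqrt k}{\sqrt{1-\delta}}+C\sqrt{\frac{(1+\rho)k}n}.\tag{9}$$

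In particular, $\|\nu\|_1\lesssim\sqrt n\,B\sqrt Q$. Applying Lemma 1(ii) to $F_+$ and $F_-$ then gives
$$\big(\|F_+\|^2+\rho\|F_-\|^2\big)^{1/2}\ge\Big(1-o(1)-C\sqrt{(1+\rho)L}\,B\Big)\sqrt Q=(1-o(1))\sqrt Q,$$
where the last step uses (8). With (9), this yields $R\le Q\le(1+o(1))B^2$. If $\rho\le\sqrt L$, then $B^2=(1+o(1))\Psi(\rho)$ and we are done.

**Step 2: large weights.** Suppose that $\rho>\sqrt L$. Step 1 gives $Q\lesssim B^2\lesssim\omega^2+\rho k/n$, so
$$\|b\|^2+\|\nu\|^2\lesssim Q/\rho=o(\omega^2),\qquad \sqrt{L/n}\,\|\nu\|_1\lesssim\sqrt L\,B^2=o(\omega).$$
By Lemma 1(ii), $\|f\|+\|g\|=o(\omega)$. Substituting (4) into (6) and using (8),
$$\|(S^TS+\rho D^TD)\Delta\|\le\lambda\sqrt k+\|S^T\varepsilon\|+C\rho\delta+C(1+\rho\sqrt\delta)(\|b\|+\|f\|+\|g\|)=\lambda\sqrt k+o(\omega).$$
The matrix on the left has smallest eigenvalue at least $(1-o(1))(1-\delta)$. Therefore
$$R=(1-\delta)\|\Delta\|^2+o(\omega^2)\le(1+o(1))\frac{k\lambda^2}{1-\delta}=(1+o(1))\Psi(\rho).\qquad∎$$

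### A.4 Proof of Proposition 2

We work on the events of Lemmas 1 and 2 and on one further event, defined in Step 5. None of them depends on $(\rho,\lambda)$.

Fix a tuning and a minimizer. We may assume that $R\le\Psi(0)\lesssim\omega^2$, since otherwise there is nothing to prove. Put
$$\Lambda=\lambda\sqrt k,\qquad m=k\big(1+\min\{\rho,\rho^\star\}\big)^2,\qquad h=a^\star/\|a^\star\|.$$
It suffices to show
$$\text{(I)}\quad\lambda\ge(1-o(1))t_m,\qquad\qquad\text{(II)}\quad(1-o(1))\Lambda\le\sqrt{(1-\delta)R}.$$

**Step 1: preliminary bounds.** Since $|J_x|,|J_z|\le n$, Lemma 1 gives
$$\|f\|+\|g\|+\|r-\varepsilon\|+\|S^Tr\|\lesssim\sqrt L\,\omega,\qquad \|D^Tr\|\lesssim\sqrt{\delta L}\,\omega.\tag{10}$$
By (5) and Lemma 2, $\|r\pm w\|\le(1+o(1))\lambda/t_n$. As $\|r\|=1+o(1)$, we get
$$\lambda\ge(1-o(1))t_n,\qquad \Lambda\gtrsim\omega,\qquad \|w\|\lesssim\Lambda/\omega.\tag{11}$$
Pairing (5) with $\theta$ gives $\lambda\|\theta\|_1\le\langle r,y-r\rangle\lesssim1$. Flatness gives $\|\theta\|_1\ge\|a\|_1\gtrsim\sqrt k$. Hence $\Lambda\lesssim1$.

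Monotonicity of the subdifferential of $|\cdot|$ gives $\langle b,(u_x-u_z)_K\rangle\ge0$. By (7),
$$\langle Sb,w\rangle\le\langle Db,r\rangle.\tag{12}$$
Put $\Gamma=\|S^T(Da+f-g)\|$, and note that $\Gamma\lesssim\sqrt L\,\omega$. Substituting (4) into (12) yields
$$\rho\|b\|\lesssim\sqrt{\delta L}\,\omega+\rho\Gamma,\qquad\text{and hence}\qquad\|S^Tw\|\lesssim(\sqrt\delta+\rho)\sqrt L\,\omega.\tag{13}$$

**Step 2: the true features pay the full penalty.** We claim that
$$(1-o(1))\Lambda\le\|S^Tr\|-\langle Dh,w\rangle.\tag{14}$$
By (6), it is enough to show that $\frac\lambda2\langle h,(u_x+u_z)_K\rangle\ge(1-o(1))\Lambda$.

Suppose first that $\sqrt\delta+\rho>1/L$. Either $\delta\|b\|^2\le R$ or (13) then gives $\|b\|\lesssim L^{3/2}\omega=o(1)$. Since $|a_i^\star|\asymp k^{-1/2}$, all but $o(k)$ indices $i\in K$ satisfy $|\Delta_i|+|b_i|<|a_i^\star|$. At these indices both subgradients equal $\operatorname{sign}(a_i^\star)$, and the claim follows.

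Suppose instead that $\sqrt\delta+\rho\le1/L$. By (7), (10) and (13), $\lambda\|(u_x-u_z)_K\|=o(\omega)$. For all but $o(k)$ indices, $a_i$ has the sign of $a_i^\star$, so at least one of the two subgradients equals that sign. At these indices,
$$\operatorname{sign}(a_i^\star)\,\frac{u_{x,i}+u_{z,i}}2=1-\frac{|u_{x,i}-u_{z,i}|}2.$$
Summing over $i$ and using $\Lambda\gtrsim\omega$ proves (14).

Next, (4), (10), (13) and Lemma 1(i) give, for a constant $c_1>0$,
$$\langle Dh,w\rangle\ge2c_1\rho\delta-C(1+\rho)\omega^2-C\rho\sqrt{\delta L}\,\omega\ge c_1\rho\delta-C'(1+\rho)L\omega^2.$$
Together with (14), this shows that
$$(1-o(1))\Lambda+c_1\rho\delta\le\|S^Tr\|+C(1+\rho)L\omega^2.\tag{15}$$

**Step 3: the case $\rho\le L^{-5}\sqrt{n/k}$.** The last term in (15) is $o(\omega)$, so (10) gives $\rho\delta\lesssim L\sqrt{k/n}$. Consequently $\rho\lesssim L\rho^\star$ and $\rho^2\delta\lesssim L^{-4}$.

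Write $r-w=\varepsilon-\rho Da^\star+e$. By (10) and (13), $\|e\|\lesssim(1+\rho)\sqrt L\,\omega$. By Lemma 1(iv), $\rho\|X_N^TDa^\star\|_\infty=o(\zeta)$. Let
$$j=\lceil k(1+\rho)^2L^4\rceil,\qquad\text{so that}\qquad j\lesssim n/L^6\quad\text{and}\quad j\lesssim L^6m.$$
If $j$ noise features had $|X_i^Te|>\zeta/2$, Lemma 1(iii) would give $j\zeta^2\lesssim\|e\|^2$. This says $j\lesssim k(1+\rho)^2L^3$, which is false for large $n$. So, with fewer than $j$ exceptions $i\in N$,
$$|X_i^T(r-w)-X_i^T\varepsilon|\le\zeta.$$

By Lemma 1(v), some non-exceptional feature has $|X_i^T\varepsilon|\ge\tau_j$. Then (5) gives $\lambda\ge\tau_j-\zeta\ge(1-o(1))t_m$, which is (I).

Each active non-exceptional feature has $|X_i^T\varepsilon|\ge\lambda-\zeta\ge\tau_j-2\zeta$. Hence $|J_x|\lesssim j$, and similarly $|J_z|\lesssim j$. Lemma 1(iii) now gives $\|S^T(f+g)\|=o(\omega)$. By (4) and Lemma 1(i),
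$$\|S^Tr\|\le(1-\delta)\|\Delta\|+o(\omega)\le\sqrt{(1-\delta)R}+o(\omega).$$
With (15), this proves (II).

**Step 4: the case $\rho>L^{-5}\sqrt{n/k}$, first part.** We stay in this case for the rest of the proof. Dividing (15) by $\rho$ gives
$$\delta\lesssim L^6k/n.\tag{16}$$
Thus $m\gtrsim n/L^{12}$, and (I) follows from (11).

For (II), the active sets may now have size of order $n$, so the argument of Step 3 is unavailable. We first show that
$$\|b\|\lesssim L^{1/3}\omega.\tag{17}$$
By (13), it suffices to bound $\|S^Tf\|$ and $\|S^Tg\|$ by $CL^{1/3}\omega$. We treat $f$; the argument for $g$ is the same.

If $|J_x|\le n/L$, Lemma 1(iii) gives $\|f\|\lesssim\omega$. Otherwise, (5) gives
$$\lambda\sqrt{n/L}\le\|X_{J_x}^T(r-w)\|\lesssim\sqrt L\,\|r-w\|.$$
Put $q=(r-w)/\|r-w\|$. Since $S=X_K-D$,
$$\|S^Tq\|\le\frac\Lambda{\|r-w\|}+C\sqrt\delta\lesssim L\sqrt{k/n}+\sqrt\delta=o(1/L).$$
The active features maximize $|X_i^Tq|$, and there are at most $n$ of them. Lemma 2 therefore gives $\|(I-qq^T)f\|\lesssim L^{1/3}\omega$. Splitting $f$ along $q$ and using (10),
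$$\|S^Tf\|\le\|S^Tq\|\,\|f\|+\|S\|\,\|(I-qq^T)f\|\lesssim L^{1/3}\omega.$$
This proves (17).

**Step 5: reference fits that do not see $S$.** Fix a deterministic $(\omega/L^3)$-net, of size at most $(CL^3)^k$, of the ball of radius $\sqrt{2\Psi(0)}$ about $a^\star$. This ball contains $a$. Consider all triples $(a^\circ,\rho^\circ,\lambda^\circ)$ in which $a^\circ$ is zero or a point of the net, and $1/\rho^\circ$ and $\lambda^\circ$ lie in $\{n^{-3},2n^{-3},\dots,1\}$. There are at most $\exp(Ck\log L)$ triples.

For each triple, let $\nu^\circ=(\nu_x^\circ,\nu_z^\circ)$ minimize
$$\tfrac12\|\varepsilon-f^\circ-g^\circ\|^2+\tfrac{\rho^\circ}2\|Da^\circ+f^\circ-g^\circ\|^2+\lambda^\circ\|\nu^\circ\|_1,\qquad f^\circ=X_N\nu_x^\circ,\quad g^\circ=Z_N\nu_z^\circ.$$
Put $r^\circ=\varepsilon-f^\circ-g^\circ$ and $w^\circ=\rho^\circ(Da^\circ+f^\circ-g^\circ)$. These two vectors are unique, because the loss is strictly convex in the fitted values. They are independent of $S$, and also of $D$ when $a^\circ=0$.

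A $\chi^2$ tail bound and a union bound give the last event that we need. With probability tending to one, for all triples and for $v\in\{r^\circ,w^\circ\}$,
$$\|S^Tv\|\lesssim\sqrt{\frac{k\log L}n}\,\|v\|,\qquad\text{and}\qquad\|D^Tw^\circ\|\lesssim\sqrt{\frac{\delta k}n}\,\|w^\circ\|\ \text{ when }a^\circ=0.$$

Since $\rho>1$ and $\lambda\lesssim k^{-1/2}$, we can choose grid values with $|1/\rho^\circ-1/\rho|\le n^{-3}$ and $\lambda\le\lambda^\circ\le\lambda+n^{-3}$. The reference fit satisfies the analogue of (5) on $N$, so Lemma 2 gives $\|r^\circ\|+\|w^\circ\|\lesssim\Lambda/\omega$. Hence
$$\|S^Tr^\circ\|+\|S^Tw^\circ\|\lesssim\Lambda\sqrt{\frac{\log L}L},\qquad \|D^Tw^\circ\|=o(\Lambda)\ \text{ when }a^\circ=0.\tag{18}$$

**Step 6: comparison with the reference fits.** Subtract the two sets of optimality conditions on $N$ and pair with $\nu-\nu^\circ$. The subgradient inequality gives
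$$\big\langle r-r^\circ,\ (f+g)-(f^\circ+g^\circ)\big\rangle-\big\langle w-w^\circ,\ (f-g)-(f^\circ-g^\circ)\big\rangle\ge-(\lambda^\circ-\lambda)\|\nu\|_1\ge-n^{-2}.$$
By (4), the two differences of fitted values are
$$-(r-r^\circ)-S\Delta-Db\qquad\text{and}\qquad \frac w\rho-\frac{w^\circ}{\rho^\circ}-D(a-a^\circ)-Sb.$$
Also,
$$\Big\langle w-w^\circ,\ \frac w\rho-\frac{w^\circ}{\rho^\circ}\Big\rangle\ge-n^{-3}\|w-w^\circ\|\,\|w^\circ\|\ge-Cn^{-2}.$$
It follows that
$$\|r-r^\circ\|^2\le\|r-r^\circ\|\,\|S\Delta+Db\|+\big\langle w-w^\circ,\ D(a-a^\circ)+Sb\big\rangle+Cn^{-2}.$$

By (12), (10), (16) and (17), $\langle w,Sb\rangle\le o(\omega^2)$. By (17) and (18),
$$|\langle w^\circ,Sb\rangle|\lesssim\Lambda\omega\,L^{1/3}\sqrt{\frac{\log L}L}=o(\Lambda\omega).$$
Lemma 1(i) gives $\|S\Delta+Db\|\le(1+o(1))\sqrt R$. So, for every choice of $a^\circ$,
$$\|r-r^\circ\|^2\le(1+o(1))\sqrt R\,\|r-r^\circ\|+\big\langle w-w^\circ,\ D(a-a^\circ)\big\rangle+o(\Lambda\omega).\tag{19}$$

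We use (19) twice. First take $a^\circ=0$. With (18), it gives
$$\langle w,Da\rangle\ge\langle w^\circ,Da\rangle-CR-o(\Lambda\omega)\ge-o(\Lambda).$$
By (11) and (16), $|\langle w,D\Delta\rangle|\lesssim\sqrt\delta\,\Lambda=o(\Lambda)$. Since $a^\star=a-\Delta$, we conclude that $\langle Dh,w\rangle\ge-o(\Lambda)$.

Now take $a^\circ$ within $\omega/L^3$ of $a$. By (16), $\sqrt\delta\lesssim L^{5/2}\omega$, so the inner product in (19) is $O(\Lambda\omega/\sqrt L)$. Solving the quadratic inequality gives $\|r-r^\circ\|\le\sqrt R+o(\Lambda)$. Therefore
$$\|S^Tr\|\le\|S^Tr^\circ\|+\|S\|\,\|r-r^\circ\|\le\sqrt R+o(\Lambda).$$

Inserting both bounds into (14) gives $(1-o(1))\Lambda\le\sqrt R$. As $\delta=o(1)$ by (16), this is (II). ∎

## Appendix B. The sample size bounds

### B.1 Proof of Proposition 4

Fix $\eta\in(0,1)$. We first show that, with probability tending to one,
$$\text{every unit }q\in\mathbb R^n\text{ has at least }2n\text{ noise features with }|X_j^Tq|\ge(1-\eta)t_n.\tag{20}$$
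A Gaussian singular value bound and a union bound give $\max_{|J|=n}\|X_J\|\le C\sqrt n\,t_n$ for an absolute constant $C$. Take an $\eta/(2C)$-net of the unit sphere, of size $e^{O(n)}$.

For a net point $q_0$, the number of noise features with $|X_j^Tq_0|\ge(1-\eta/2)t_n$ is binomial. Its mean divided by $n$ tends to infinity, because $p/n\to\infty$. By Chernoff's inequality, with probability tending to one this number is at least $3n$ at every net point. Moving from $q_0$ to a point $q$ within distance $\eta/(2C)$ changes fewer than $n$ of the scores by more than $\eta t_n/2$, by the bound on $\|X_J\|$. This proves (20).

Now let $\theta\ne0$ be reachable, with $\gamma=X^Tq\in\partial P(\theta)$; the case $\theta=0$ is trivial. Since $\langle\gamma,\theta\rangle\ge P(\theta)-P(0)>0$, we have $q\ne0$. Rescaling $P$, we take $\|q\|=1$.

For every signed permutation $\Pi$, the subgradient inequality gives $\langle\gamma,\Pi\theta-\theta\rangle\le0$. Choose $\Pi$ to exchange coordinates $i$ and $j$ and to align their signs with $\gamma$. This yields
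$$(|\gamma_i|-|\gamma_j|)(|\theta_i|-|\theta_j|)\ge0.\tag{21}$$

Let $I=\{i\in K:|\gamma_i|\ge(1-\eta)t_n\}$. As $k=o(n)$, we have $\|X_K\|=1+o(1)$ with probability tending to one, and so
$$|I|\le\frac{1+o(1)}{(1-\eta)^2}\cdot\frac n{2\log(p/n)}.$$
For $i\in K\setminus I$, (20) and (21) give at least $2n$ noise features with $|\theta_j|\ge|\theta_i|$. For an $\ell_1$ penalty at most $n$ noise features are active, so $\theta_i=0$. Letting $\eta\to0$ slowly proves (a).

For (b), apply (a) to both views, with exceptional sets $I_x$ and $I_z$. Let $H=K\setminus(I_x\cup I_z)$. For $i\in H$ we have $\theta_{x,i}^2\le\|\theta_{x,N}\|^2/n$, and likewise for $z$. Hence $\|a_H\|\le\sqrt{2kR/n}$, and
$$\|a_H^\star\|\le\|\Delta\|+\|a_H\|\le(1+o(1))\sqrt{R/(1-\delta)}.$$
Flatness gives $(1-\delta)\|a_H^\star\|^2=R(0)\,|H|/k$, and the bounds on $|I_x|$ and $|I_z|$ prove (b). A refit on the features selected by $\ell_1$ penalties has $a_H=0$, so the same argument applies. ∎

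### B.2 Proof of Proposition 5

By Bernstein's inequality and a union bound, all $p^2$ sample covariances between the views are within $O_p(\sqrt{\log p/n})$ of their means. With probability tending to one, the procedure therefore keeps exactly the pairs $(i,i)$ with $i\in K$.

On this event the fit is least squares on $S$. Thus $b=0$, $\nu=0$, and $S\Delta$ is the projection of $\varepsilon$ on the column space of $S$. The squared norm of this projection is distributed as $\sigma^2\chi_k^2/n$. All eigenvalues of $S^TS$ are $(1+o_p(1))(1-\delta)$, so
$$R=(1-\delta)\|\Delta\|^2=(1+o_p(1))\,\sigma^2k/n.\qquad∎$$
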